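# How simple can an honest data-dependent measure be in sparse sequence models?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent measures that treat each coordinate separately are explicit and cheap to compute. I ask how small their credible balls can be when coverage is required at every mean vector. If each factor of a product measure may use $k$ of the $n$ observations, then the smallest achievable spread over $s$-sparse vectors has order
$$sL+\sqrt n+\frac{n}{L+\sqrt{kL}},\qquad L=\log(en/s),$$
for all $n$, $k$ and $s$. The last term is the price of simplicity. For coordinatewise measures I also find the exact constant for the credible radius. A spike-and-slab measure attains it with any likelihood power above one, while powers below one cannot improve on the trivial order $n$.

## 1 Introduction

Since the work of Stein (1981) and his predecessors, the normal means model has been the standard place to study what is gained by combining information across coordinates. The data are
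$$Y_i=\theta_i^\star+Z_i,\qquad i=1,\dots,n,\tag{1}$$
with $Z_1,\dots,Z_n$ independent and standard normal. Interest centers on the case where $\theta^\star$ lies in $\Theta_s$, the set of vectors with at most $s$ non-zero entries. Throughout, $1\le s\le n$ and $L=\log(en/s)$.

Martin (2021) proposed a data-dependent measure for this problem that combines no information at all. It is a product whose $i$th factor depends on $Y_i$ alone. He studied its inflated credible balls under a minimum signal condition. He closed by asking for a standard that separates simple procedures from sophisticated ones, and by suggesting that validity should come before efficiency.

That suggestion leads to a concrete question. Require the credible ball to be *honest*, that is, to have nominal coverage at every $\theta^\star\in\mathbb R^n$. How many observations must each factor see for the ball to be small when $\theta^\star$ is sparse? The answer has four parts.

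- With $k$ observations per factor, the optimal spread is $sL+\sqrt n+n/(L+\sqrt{kL})$, up to constants.
- For bounded $s$, the unrestricted optimum $\sqrt n$ is attainable exactly when $k\gtrsim n/\log n$. Disjoint blocks would need $k\asymp n$.
- For coordinatewise measures and $s=o(n)$, the optimal squared radius is asymptotic to $\kappa n/(2L)$, where $\kappa=\max_x x^2/\cosh x\approx1.06$. There is also an exact formula when coverage is required only on a larger sparsity class.
- Martin's measure attains these constants if its slab is widened and its likelihood power exceeds one. With a power below one, no tuning improves on order $n$.

For unrestricted confidence balls, the benchmark $sL+\sqrt n$ comes from the theory of Li (1989), Baraud (2004), Cai and Low (2006), Robins and van der Vaart (2006), and Nickl and van de Geer (2013). Results on adaptive credible balls for sparse means usually exclude some vectors through an excessive bias restriction (van der Pas et al., 2017; Belitser and Nurushev, 2020; Castillo and Szabó, 2020).

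Two earlier results are closest to mine. Castillo and Szabó (2020, Propositions 1–2) describe the conflict between coverage and size for a particular spike-and-slab posterior with a fixed weight. Theorem 3 below quantifies that conflict over all coordinatewise measures, with exact constants. Cai (2008) showed that separable estimators cannot adapt over Besov balls, and determined how much pooling adaptive estimation needs. The idea of counting observations per coordinate is his. I know of no earlier counterpart for uncertainty quantification.

Section 2 defines the measures, Section 3 states the results, and Section 4 evaluates them in some examples. Section 5 concludes, and Appendix A contains the proofs.

## 2 Local data-dependent measures

### 2.1 A spike-and-slab measure

Martin's measure belongs to the family
$$\Delta=\bigotimes_{i=1}^n\{\phi(Y_i)\,\mathsf N(Y_i,\tau^2)+(1-\phi(Y_i))\,\delta_0\},\qquad \operatorname{logit}\phi(y)=\tfrac\alpha2y^2-\xi.\tag{2}$$
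Here $\alpha$ is the power on the likelihood. He takes $\alpha<1$, a fixed $\tau$, and $\xi=(1+a)\log n+O(1)$ for some $a>0$. I leave all three parameters free.

None of that paper's theorems is used here. Its Theorems 1–2 do not hold uniformly as stated: if every $\theta_i^\star=\sqrt{\log n}$, then $\phi(Y_i)\to0$ in probability, and the squared error has order $n\log n$ rather than $n$.

### 2.2 Locality, honesty, and size

A product measure $\Delta=\bigotimes_i\Delta_i$ is **$k$-local** if there are non-random sets $N_i$, with $|N_i|\le k$, such that $\Delta_i$ depends on the data only through $(Y_j)_{j\in N_i}$. It is **separable** if $N_i=\{i\}$. Separable measures include (2) and every posterior or fractional posterior from a fixed independent prior.

Let $\hat\theta_i$ and $v_i<\infty$ be the mean and variance of $\Delta_i$. The **spread** of $\Delta$ is
$$\hat v=\sum_iv_i=\int\|\theta-\hat\theta\|^2\,\Delta(d\theta).$$
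The credible ball $B_\zeta$ is the closed ball with center $\hat\theta$ and radius
$$\hat r_\zeta=\inf\{r:\Delta(\|\theta-\hat\theta\|\le r)\ge1-\zeta\}.$$
Markov's inequality gives $\hat r_\zeta^2\le\hat v/\zeta$. For fixed $\zeta\in(0,\frac12)$, call $\Delta$ **honest** if
$$\inf_{\theta^\star\in\mathbb R^n}\mathsf P_{\theta^\star}(\theta^\star\in B_\zeta)\ge1-\zeta.$$
The quantity to be determined is
$$R_k(n,s)=\inf_{\Delta\text{ honest and }k\text{-local}}\ \sup_{\theta^\star\in\Theta_s}\mathsf E_{\theta^\star}\hat v.$$
The measure may be tuned to $s$, but its coverage may not rely on sparsity.

## 3 Size of honest credible balls

### 3.1 Optimal rates

**Theorem 1.** *For all $n$ and all $1\le k,s\le n$, with constants depending only on $\zeta$,*
$$R_k(n,s)\asymp sL+\sqrt n+\frac{n}{L+\sqrt{kL}}.\tag{3}$$
*The upper bound is attained by a product of normal distributions, for which $\hat r_\zeta^2\asymp\hat v$.*

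The third term arises because variances are non-negative. Stein's unbiased risk estimate for a separable rule is also a sum of one-coordinate terms, but those terms have both signs, and their noise cancels. The terms of $\hat v$ cannot cancel.

The lower bound uses only the locality of the marginal variances. It therefore applies to non-product measures with local variances, and to any choice of center. It also survives inflation of the radius by a constant.

The optimal measure puts its variance on rare upward fluctuations of local chi-square statistics. The frequency of these fluctuations is very sensitive to weak signals, which accounts for the factors of $L$ in the denominator. The sets $N_i$ come from an expander graph, so that $s$ large signals can disturb only a few statistics.

The next result shows that the tuning to $s$ and the overlap between the sets $N_i$ are both needed.

**Theorem 2.** *Let $\Delta$ be honest and $k$-local.*

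1. *If $\sup_{\theta^\star\in\mathbb R^n}\mathsf E_{\theta^\star}\hat v\le Mn$ for some $M\ge1$, then $\mathsf E_0\hat v\gtrsim n/\{M\sqrt{k\log(ek)}\}$.*
2. *If every $N_i$ is a block of one partition into $\lceil n/k\rceil$ blocks, then $\mathsf E_0\hat v\gtrsim n/(L'+\sqrt{kL'})$, where $L'=\log(en/k)$.*

In particular, an honest separable measure with expected spread $O(n)$ everywhere has expected spread of order $n$ even at the origin.

### 3.2 Exact constants

For separable measures, the radius itself can be determined to first order. I also allow coverage to be required only on $\Theta_m$. Consider two regimes as $n\to\infty$.

**(a)** $m=n$ and $s=o(n)$. Set
$$\rho_n=\frac{\kappa n}{2L},\qquad\kappa=\max_{x>0}\frac{x^2}{\cosh x}.$$

**(b)** $s=n^{\beta_0+o(1)}$ and $m=n^{\beta_1+o(1)}$, with $0\le\beta_0<\beta_1<1$. Set
$$\rho_n=2m\log n\,\bigl(\sqrt{1-\beta_0}-\sqrt{\beta_1-\beta_0}\bigr)^2.$$

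**Theorem 3.** *Fix $\eta\in(0,1)$. The following hold in both regimes.*

1. *Suppose a sequence of separable measures satisfies, for every $\zeta\in(0,1)$,*
$$\sup_{\theta^\star\in\Theta_s}\mathsf P_{\theta^\star}\{\hat r_\zeta^2>(1-\eta)\rho_n\}\to0.$$
*Then $\inf_{\theta^\star\in\Theta_m}\mathsf P_{\theta^\star}(\theta^\star\in B_\zeta)\to0$ for every $\zeta\in(0,1)$.*

2. *In (2), fix $\alpha>1$, choose $\xi$ so that $\mathsf E\phi(Z_1)=sL/n$, and take $\tau^2=(1+\eta)\rho_n/(sL)$. Then, for every $\zeta\in(0,1)$,*
$$\inf_{\theta^\star\in\Theta_m}\mathsf P_{\theta^\star}(\theta^\star\in B_\zeta)\to1,\qquad\sup_{\theta^\star\in\Theta_s}\mathsf P_{\theta^\star}\{\hat r_\zeta^2>(1+2\eta)\rho_n\}\to0.$$

No inflation factor or signal condition is involved. When $\beta_0=0$, the factor $(1-\sqrt{\beta_1})^2$ in (b) is the detection boundary of the maximum test (Donoho and Jin, 2004).

### 3.3 The likelihood power

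A likelihood power below one is usually regarded as the cautious choice. Here it makes the weights respond too slowly to signal.

**Theorem 4.** *Fix $0<\alpha<1$. If the measure (2) is honest, then $\mathsf E_0\hat v\ge cn$, where $c>0$ depends only on $\alpha$ and $\zeta$, and not on $\xi$ or $\tau$.*

## 4 Illustration

The table gives the order of $R_k(n,s)$ from (3).

| $k$ | $s=n^{1/4}$ | $s=n^{3/4}$ |
|---|---|---|
| $1$ | $n/\log n$ | $n/\log n$ |
| $n^{1/3}$ | $n^{5/6}/\sqrt{\log n}$ | $n^{5/6}/\sqrt{\log n}$ |
| $n^{2/3}$ | $n^{2/3}/\sqrt{\log n}$ | $n^{3/4}\log n$ |
| $n/\log n$ and above | $\sqrt n$ | $n^{3/4}\log n$ |

For $s=n^\beta$ with $0\le\beta<1$, locality costs nothing in rate exactly when
$$k\gtrsim\min\{n/\log n,\ n^2/(s^2\log^3n)\}.$$
Sparser problems thus need more pooling.

For Theorem 3, take $s=n^{1/4}$ and $m=n^{3/4}$. The best separable squared radius is about $0.05\,m\log n$. This is a tenth of the minimax estimation risk $2m\log(n/m)$ on $\Theta_m$, but polynomially larger than the unrestricted optimum $\sqrt n$.

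## 5 Conclusion

Honesty provides a standard that separates simple measures from complicated ones, and (3) gives the whole range between them. Hierarchical and empirical Bayes posteriors can escape the locality penalty because their hyperparameters see all the data.

Some questions remain. For $k>1$, I have determined the rate but not the constant, and only for the expected spread. I have not treated $\alpha=1$ in (2), data-driven sets $N_i$, or non-Gaussian errors. The lower bounds do apply to any procedure required to work over a class of error distributions that contains the standard normal.

## Appendix A. Proofs

### A.1 Preliminary results

Implicit constants depend only on $\zeta$ unless stated otherwise. I use Anderson's inequality, the Gaussian Poincaré inequality, and the following facts.

- For independent standard normal $G_i$ and weights $w_i\ge0$ summing to one,
$$\mathsf P\Bigl(\sum_iw_iG_i^2\le\varepsilon\Bigr)\le\sqrt{e\varepsilon}.\tag{4}$$
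Indeed, the probability is at most $e^{u\varepsilon}(1+2u)^{-1/2}$, and one takes $u=1/(2\varepsilon)$.

- For real $x$ and $h>0$,
$$(x-h)_+\le\frac{x^2}{4h},\qquad x\wedge h\ge x-\frac{x^2}{4h}.\tag{5}$$

- The variable $|\mu+Z|$ is stochastically increasing in $|\mu|$. For even $f\ge0$,
$$\mathsf Ef(\mu+Z)=e^{-\mu^2/2}\,\mathsf E\{f(Z)\cosh(\mu Z)\}.\tag{6}$$

- There is a universal $C_0$ such that, for all large $n$ and every even $d\in[2,n/2]$, some simple $d$-regular graph on $n$ vertices has all non-trivial eigenvalues at most $\sqrt{C_0d}$ in absolute value. This follows from Cook et al. (2018, Theorem 1.1) for $d\le n^{2/3}$ and Tikhomirov and Youssef (2019, Theorem A) for larger $d$. Writing $\bar x$ for the average of $x\in\mathbb R^n$, its adjacency matrix satisfies
$$\|Ax-d\bar x\mathbf 1\|^2\le C_0d\|x\|^2.\tag{7}$$

For $0<b\le\frac12$, let $Q_b=\mathsf N(0,(1-b)^{-1}I)$. This is the law of $Y$ when the $\theta_i^\star$ are independent $\mathsf N(0,b/(1-b))$. Write $Q_b[\cdot]$ for the corresponding expectation, and put $c_1=\zeta/(16e)$.

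**Lemma 1.** *If $\Delta$ is honest, then $Q_b(\hat v\ge c_1nb)\ge\frac14$.*

*Proof.* Given $Y$, the law of $\theta^\star$ is $\mathsf N(bY,bI)$. By Anderson's inequality and (4), the event $\|\hat\theta-\theta^\star\|^2\le nb/(16e)$ has probability at most $\frac14$. By honesty, $\|\hat\theta-\theta^\star\|^2\le\hat v/\zeta$ has probability at least $\frac12$. ∎

The next lemma is the main lower bound tool. It is in the spirit of the constrained risk inequality of Brown and Low (1996). Sums of non-negative local functions also appear in complexity theory, as conical juntas (Göös et al., 2016).

**Lemma 2.** *Let $\Delta$ be honest, and suppose $\hat v=\sum_i\tilde v_i$, where each $\tilde v_i\ge0$ depends on at most $k$ fixed observations. For $0<a\le\frac12$, put $b=\min\{\frac12,(ka)^{-1/2}\}$ and $h=c_1nab$. Then*
$$h\le7\,(\mathsf E_0\hat v)^{1-a}\Bigl(\sum_iQ_b[\tilde v_i\wedge h]\Bigr)^a.$$

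*Proof.* Let $\varphi_b$ be the density of $k$ coordinates under $Q_b$, and $\varphi_0$ their density under $\mathsf P_0$. Then $\varphi_{ab}=e^J\varphi_0^{1-a}\varphi_b^a$, where
$$J=\tfrac k2\{\log(1-ab)-a\log(1-b)\}\le\tfrac12kab^2\le\tfrac12.$$
Here I used $-\log(1-b)\le b+b^2$. Hölder's inequality gives
$$Q_{ab}[\tilde v_i\wedge h]\le e^{1/2}(\mathsf E_0\tilde v_i)^{1-a}(Q_b[\tilde v_i\wedge h])^a.$$
Sum over $i$ and apply Hölder's inequality to the sum. The left side sums to at least $Q_{ab}[\hat v\wedge h]$, which is at least $h/4$ by Lemma 1. ∎

### A.2 Proof of the lower bound in Theorem 1

Let $\Delta$ be honest and $k$-local, and put $\mathcal V=\sup_{\Theta_s}\mathsf E_{\theta^\star}\hat v$. The first two terms of (3) follow from standard arguments, included for completeness.

*The term $\sqrt n$.* For $b=1/(4\sqrt n)$,
$$\mathsf E_0(dQ_b/d\mathsf P_0)^2=\{1+b^2/(1-2b)\}^{n/2}\le2.$$
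Lemma 1 and Cauchy–Schwarz give $\mathsf P_0(\hat v\ge c_1\sqrt n/4)\ge1/32$.

*The term $sL$.* The proof of Lemma 1, with the prior placed on $s$ coordinates only, gives $\mathcal V\gtrsim s$. This suffices unless $q=\lfloor n/s\rfloor\ge2^{20}$.

In that case, take $s$ disjoint blocks of length $q$. Independently in each block, put the value $\mu=\frac12\sqrt{\log q}$ at a uniformly chosen position. Two such vectors in a ball of squared radius $s\mu^2/4$ agree in at least $s/2$ blocks. So any such ball has prior mass at most $2^sq^{-s/2}$.

Compare the joint law of $(\theta^\star,Y)$ with the law in which $Y\sim\mathsf P_0$ independently of $\theta^\star$. The density ratio has second moment $e^{s\mu^2}=q^{s/4}$. By Cauchy–Schwarz,
$$\mathsf P(\|\hat\theta-\theta^\star\|^2\le s\mu^2/4)\le(2q^{-1/4})^{s/2}\le\tfrac14.$$
As in Lemma 1, this yields $\mathcal V\gtrsim s\mu^2\asymp sL$.

*The locality term.* If $k>(n/s)^2$, this term is at most $s$, so assume $k\le(n/s)^2$. Put $\Gamma=4nk/s$ and $a=1/\log(e\Gamma)$, and take $b,h$ from Lemma 2. I claim that
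$$\sum_iQ_b[v_i\wedge h]\le\Gamma\max(\mathcal V,h).\tag{8}$$

If $k>s$, the left side is at most $nh\le\Gamma h$. Otherwise, split the indices into at most $\Gamma$ groups, each of size at most $\lfloor s/k\rfloor$. For one group, the union of the sets $N_i$ has at most $s$ elements. Draw $\theta_j^\star$ from $\mathsf N(0,b/(1-b))$ on that union and set it to zero elsewhere. This prior is supported on $\Theta_s$, and each $v_i$ in the group has the same law as under $Q_b$. Hence the group contributes at most $\mathcal V$, which proves (8).

Since $\Gamma^a\le e$, Lemma 2 gives $h\le7e\,\mathcal V^{1-a}\max(\mathcal V,h)^a$. Thus $\mathcal V\ge h/(7e)^2$. Finally, $1/a\le3L$ and $ab=\min\{a/2,\sqrt{a/k}\}$, so $h\gtrsim n/(L+\sqrt{kL})$. ∎

### A.3 Proof of the upper bound in Theorem 1

If $L$ is at most a constant $L_0(\zeta)$, use $\Delta=\mathsf N(Y,I)$. It has exact coverage and spread $n\lesssim s$. From now on, $L$ is sufficiently large in terms of $\zeta$. Note that $n\ge n/s=e^{L-1}$. Put
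$$t=4\sqrt L,\qquad\hat\theta_i=Y_i1\{|Y_i|>t\},\qquad D=\sum_j(\theta_j^{\star2}\wedge L).$$

If $|\theta_i^\star|\ge\sqrt L$, then $|\hat\theta_i-\theta_i^\star|\le|Z_i|+t$. Otherwise,
$$(\hat\theta_i-\theta_i^\star)^2\le\theta_i^{\star2}+Z_i^21\{|Z_i|>3\sqrt L\}.$$
It follows that, for every $\theta^\star$,
$$\mathsf E_{\theta^\star}\|\hat\theta-\theta^\star\|^2\lesssim D+ne^{-4L}\lesssim D+s.\tag{9}$$

**Lemma 3.** *There is a number $\rho\ge s$, at most a constant times the right side of (3), with the following property. There are statistics $u_i\ge0$, each depending on $Y_i$ and at most $k-1$ other fixed observations, whose sum $U$ satisfies*

(i) *$\mathsf E_{\theta^\star}U\lesssim\rho$ for $\theta^\star\in\Theta_s$;*

(ii) *$\mathsf P_{\theta^\star}\{D\le C(\rho+U)\}\ge1-\zeta/2$ for all $\theta^\star\in\mathbb R^n$, with $C=C(\zeta)$.*

Given the lemma, take $\Delta_i=\mathsf N(\hat\theta_i,M(\rho/n+u_i))$. Its spread is $\hat v=M(\rho+U)$, and (4) gives $\hat r_\zeta^2\ge\hat v/(4e)$. By (9), Markov's inequality and (ii), we have $\|\hat\theta-\theta^\star\|^2\lesssim\rho+U$ with probability at least $1-\zeta$. So $\Delta$ is honest for a large enough $M=M(\zeta)$, and (i) bounds its expected spread.

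*Proof of Lemma 3 when $k\le2L$.* Put $\rho=n/L$. Choose $t_0$ with $\mathsf P(|Z|>t_0)=s/n$, so that $t_0\ge\sqrt L$. Let $u_i=(\rho/s)1\{|Y_i|>t_0\}$. On $\Theta_s$, we have $\mathsf EU\le2\rho$.

For $|\mu|\le\sqrt L$, (6) gives
$$\mathsf P(|\mu+Z|>t_0)\ge\frac{s}{2n}e^{|\mu|\sqrt L/2}\ge\frac{sL\mu^2}{16n}.$$
By monotonicity in $|\mu|$, the number of exceedances has mean at least $sD/(16\rho)$. Its variance is at most its mean. If $D\ge128\rho/\zeta$, Chebyshev's inequality gives $U\ge D/32$ with probability at least $1-\zeta/2$. For smaller $D$, (ii) is immediate.

*Proof of Lemma 3 when $k>2L$.*

**Construction.** Put $\delta=\zeta/16$, and let $d$ be the largest even integer not exceeding
$$\min\{k-1,\ \delta n/L,\ n^2/(s^2L^3)\}.$$
Set $\rho=n/\sqrt{dL}$. Then $\rho$ is at most a constant times the right side of (3), and
$$L\le d\le\min(n/2,e^{2L}),\qquad\max(sL,\sqrt n)\le\rho\le n/L.$$

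Take $A$ as in (7). Put $\psi(y)=y^2\wedge t^2$, $\lambda=\frac18\sqrt{L/d}\le\frac18$, and $\Lambda=e^{L/8}$. Define
$$T_i=\sum_jA_{ij}\psi(Y_j),\qquad g_i=\{(1-2\lambda)^{d/2}e^{\lambda T_i}\}\wedge\Lambda,\qquad w_i=(T_i-d-\sqrt{dL})_+.$$
Let $u_i=\rho g_i/n+w_i/d$. Then $U=\rho V+W$, where
$$V=\frac1n\sum_ig_i,\qquad W=\frac1d\sum_iw_i.$$

**Proof of (i).** Let $S$ be the support of $\theta^\star$, and put $H=A1_S$. Since $\psi(Y_j)\le Z_j^2+t^21\{j\in S\}$, each $T_i$ is at most a $\chi^2_d$ variable plus $t^2H_i$. By (5),
$$\mathsf EW\le\rho/2+t^2s\le17\rho.$$

Also, $\mathsf Eg_i\le e^{\lambda t^2H_i}\wedge\Lambda$. We have $\lambda t^2\bar H\le2sL/\rho\le2$, and (7) gives
$$(\lambda t^2)^2\sum_i(H_i-\bar H)^2\le4C_0L^3s.$$
So at most $4C_0L^3s$ indices have $\lambda t^2H_i>3$. Therefore
$$\mathsf EV\le e^3+4C_0L^3\Lambda e^{1-L}\lesssim1.$$

**Proof of (ii): reduction.** The statistic $U$ is non-decreasing in each $|Y_j|$. Clipping $\theta_j^\star$ to $[-\sqrt L,\sqrt L]$ leaves $D$ unchanged and makes $U$ stochastically smaller. So assume $|\theta_j^\star|\le\sqrt L$ for all $j$, in which case $D=\|\theta^\star\|^2$.

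Put $\Psi=\sum_j\psi(Y_j)$. Since $\mathsf E(Y_j^2-t^2)_+\lesssim e^{-4L}$, and truncation does not increase variance,
$$n+D-\rho\le\mathsf E\Psi\le n+D,\qquad\operatorname{Var}\Psi\le2n+4D.\tag{10}$$
There is nothing to prove if $D\le32\rho$. Two ranges remain.

**Large signals: $D\ge4L\rho$.** Regularity of the graph gives $W\ge\Psi-n-L\rho$, and the right side has mean at least $D/2$. By (10) and $\rho\ge\sqrt n$,
$$\mathsf P(W<D/4)\le\frac{16(2n+4D)}{D^2}\le\frac2{L^2}+\frac{16}L\le\frac\zeta2.$$

**Moderate signals: $32\rho<D<4L\rho$.** Put $m_i=\lambda\sum_jA_{ij}\theta_j^{\star2}$. Its average is $\bar m=D/(8\rho)\in(4,L/2)$. I first show that
$$\mathsf Eg_i\ge\tfrac12(m_i\wedge L^2).\tag{11}$$

Let $f=(1-2\lambda)^{d/2}\exp(\lambda\sum_jA_{ij}Y_j^2)$. The non-central chi-square moment generating function, with $\lambda\le\frac18$, gives
$$\mathsf Ef=e^{m_i/(1-2\lambda)},\qquad\mathsf Ef^2=\Bigl(1+\frac{4\lambda^2}{1-4\lambda}\Bigr)^{d/2}e^{2m_i/(1-4\lambda)}\le e^{L/16}(\mathsf Ef)^3.$$

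To bound $\mathsf Eg_i$ from below for this one index, we may shrink $\theta^\star$ until $\mathsf Ef$ equals the minimum of its original value and $L^2$. Then $\mathsf Ef^2\le\Lambda\,\mathsf Ef$, so (5) gives $\mathsf E(f\wedge\Lambda)\ge\frac34\mathsf Ef$.

Now $g_i=f\wedge\Lambda$ unless some neighbor $j$ of $i$ has $|Y_j|>t$. That event reduces the expectation by at most $2d\Lambda e^{-9L/2}\le\frac14\le\frac14\mathsf Ef$. This proves (11).

Next, use (7), the bound $\sum_j\theta_j^{\star4}\le LD$, and $\rho\le n/L$ to get
$$\frac1n\sum_im_i^2\le\bar m^2+\frac{C_0L^2D}{64n}\le\bar m^2+\frac{C_0L\bar m}8.$$
Combining this with (11) and (5) yields
$$\mathsf EV\ge\bar m/4=D/(32\rho)>1.\tag{12}$$

It remains to show that $V$ concentrates. As a function of $Y$ it is Lipschitz, and almost everywhere
$$|\partial_jV|\le\frac\lambda n|\psi'(Y_j)|(Ag)_j,\qquad(\psi')^2\le4\psi\le4t^2.$$
By (7), $Ag=dV\mathbf 1+z$, with $\|z\|^2\le C_0d\|g\|^2\le C_0dn\Lambda V$. Hence
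$$\|\nabla V\|^2\le\frac{8\lambda^2}{n^2}\bigl(d^2V^2\Psi+t^2\|z\|^2\bigr)\le\frac\delta8\,V^2\frac\Psi n+\frac{2C_0L^2\Lambda}{n}V.$$

Here $D\le4n$ and $V\le\Lambda$, so (10) and (12) give
$$\mathsf E(V^2\Psi/n)\le5\,\mathsf EV^2+\Lambda^2\sqrt{18/n}\le6\,\mathsf EV^2.$$
Also $2C_0L^2\Lambda/n\le\delta/4$ and $\mathsf EV\le\mathsf EV^2$. The Poincaré inequality now gives $\operatorname{Var}V\le\delta\,\mathsf EV^2$, and so $\operatorname{Var}V\le2\delta(\mathsf EV)^2$. By Chebyshev's inequality and (12), $U\ge\rho V\ge D/64$ with probability at least $1-8\delta=1-\zeta/2$. ∎

### A.4 Proofs of Theorems 2 and 4

*Proof of Theorem 2.* For part 1, apply Lemma 2 with $a=1/(2+\log k)$. Since $Q_b[\hat v]\le Mn$,
$$c_1ab\le7(\mathsf E_0\hat v/n)^{1-a}M^a.$$
The claim follows because $ab\asymp\{k\log(ek)\}^{-1/2}$ and $(ab)^{a/(1-a)}\gtrsim1$.

For part 2, collect the variances that use the same block into one term $\tilde v_i$. The sum in Lemma 2 is then at most $\lceil n/k\rceil h$. Taking $a=1/(2+\log\lceil n/k\rceil)$ gives $\mathsf E_0\hat v\gtrsim h\asymp n/(L'+\sqrt{kL'})$. ∎

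*Proof of Theorem 4.* Each factor has variance $v(y)=\phi(y)\tau^2+\phi(y)\{1-\phi(y)\}y^2$. The logistic form of $\phi$ gives
$$1\le\frac{\phi(y)}{\phi(0)}\le e^{\alpha y^2/2},\qquad e^{-\alpha y^2/2}\le\frac{1-\phi(y)}{1-\phi(0)}\le1.$$
With $v_*=\phi(0)\{\tau^2+1-\phi(0)\}$, it follows that
$$v_*\min(1,y^2e^{-\alpha y^2/2})\le v(y)\le v_*(1+y^2)e^{\alpha y^2/2}.$$
For $b=(1-\alpha)/2$, the upper bound is $Q_b$-integrable. Hence $Q_b[\hat v]\le C_\alpha\mathsf E_0\hat v$. Lemma 1 gives $Q_b[\hat v]\ge c_1nb/4$. ∎

### A.5 Proof of Theorem 3

In regime (b), write $\rho_n=m\mu_n^2$ with $\mu_n>0$. For any sequence $x_n\sim\sqrt{2L}$ and fixed $c>0$, direct calculation gives
$$\frac mn\exp\{x_nc\mu_n-(c\mu_n)^2/2\}=n^{\chi(c)+o(1)},\tag{13}$$
where
$$\chi(c)=\beta_1-\beta_0-\bigl\{(1-c)\sqrt{1-\beta_0}+c\sqrt{\beta_1-\beta_0}\bigr\}^2.$$
Thus $\chi(c)<0$ for $c<1$, and $\chi(c)>0$ for $c$ slightly above one.

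*Proof of part 1.* Fix $c<1$ with $c^5>1-\eta$.

**Two priors.** Under $\pi_0$, the entries of $\theta^\star$ are independent. Each is non-zero with probability $\epsilon_0=s/(nL)$, and then equals $\pm u$ with a fair sign, where
$$u=\sqrt{2\log(1/\epsilon_0)}\sim\sqrt{2L}.$$
Markov's inequality gives $\pi_0(\Theta_s)\ge1-1/L$.

Define $\pi_1$ in the same way, with probability $\epsilon$ and magnitude $\mu$, as follows.

- In (a), take $\epsilon=1$ and $\mu=x_*/u$, where $x_*$ maximizes $x^2/\cosh x$. Put $\gamma=\cosh x_*$.
- In (b), take $\epsilon=cm/n$ and $\mu=c\mu_n$. Put $\gamma=1$.

In both regimes, $\pi_1(\Theta_m)\to1$, $n\epsilon\to\infty$, and $n\epsilon\mu^2\ge\{c^3-o(1)\}\gamma\rho_n$.

The marginal densities of $Y_i$, relative to the standard normal, satisfy
$$f_0(y)\ge\max\{1-\epsilon_0,\tfrac12e^{u(|y|-u)}\},\qquad f_1(y)=1-\epsilon+\epsilon e^{-\mu^2/2}\cosh(\mu y).$$
I claim that
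$$\sup_yf_1(y)/f_0(y)\le\gamma+o(1).\tag{14}$$

In (a), $f_1\le\gamma+o(1)$ on $|y|\le u+1$. Beyond that point,
$$f_1/f_0\le2\exp\{x_*|y|/u-u(|y|-u)\}=O(e^{-u}).$$
In (b), $\omega_n=\epsilon e^{u\mu-\mu^2/2}\to0$ by (13). Since $\mu\le u$ for large $n$,
$$f_1(y)\le1+\omega_ne^{u(|y|-u)_+}\le1+2\omega_nf_0(y).$$
This proves (14).

**The error is large under $\pi_1$.** The posterior mean of $\theta_i^\star$ has second moment $o(\epsilon\mu^2)$. In (a), this holds because its absolute value is at most $\mu^2|Y_i|$.

In (b), its absolute value is at most $\mu w(Y_i)$, where $w$ is the posterior inclusion probability. We have $\mathsf Ew(Y_i)^2=\epsilon\,\mathsf Ew(\mu+Z)$. This is $o(\epsilon)$, because $w\le2\omega_n$ on $[-u,u]$ and $u-\mu\to\infty$.

The Bayes risk per coordinate is therefore $\{1-o(1)\}\epsilon\mu^2$. Projecting $\hat\theta_i$ onto $[-\mu,\mu]$ can only reduce its error. The resulting squared errors are independent and bounded by $4\mu^2$. Since $n\epsilon\to\infty$, Chebyshev's inequality gives, with probability tending to one,
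$$\|\hat\theta-\theta^\star\|^2\ge\{c^3-o(1)\}\gamma\rho_n.\tag{15}$$

**The radius is small under $\pi_1$.** Let $\mathbb Q_j$ be the joint law obtained by drawing $\theta^\star\sim\pi_j$, then $Y$, then $\theta\sim\Delta$. The variables $X_i=(\theta_i-\hat\theta_i)^2$ are independent under each $\mathbb Q_j$. Since the hypothesis holds for every $\zeta$,
$$\mathbb Q_0\Bigl\{\sum_iX_i>(1-\eta)\rho_n\Bigr\}\to0.$$

By (14), for large $n$ the $\mathbb Q_0$-law of $X_i$ is a mixture that gives weight $c/\gamma$ to its $\mathbb Q_1$-law. So $\sum_iX_i$ under $\mathbb Q_0$ is stochastically at least $\sum_iI_iX_i$ under $\mathbb Q_1$, where the $I_i$ are independent Bernoulli$(c/\gamma)$ variables, independent of $X$.

Given $X\ne0$, the ratio $\sum_iI_iX_i/\sum_iX_i$ lies in $[0,1]$ and has mean $c/\gamma$. It is therefore at least $c^2/\gamma$ with probability at least $c(1-c)/\gamma$. Consequently,
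$$\mathbb Q_1\Bigl\{\sum_iX_i>(1-\eta)\gamma\rho_n/c^2\Bigr\}\to0.$$
For each $\zeta$, this implies $\hat r_\zeta^2\le(1-\eta)\gamma\rho_n/c^2$ with probability tending to one. Since $c^5>1-\eta$, (15) shows that the coverage averaged over $\pi_1$ tends to zero. ∎

*Proof of part 2.* Constants here may depend on $\alpha$. Write $\xi=\alpha t^2/2$, $p(\mu)=\mathsf E\phi(\mu+Z)$, and $p_0=p(0)=sL/n$. The function $p$ is non-decreasing in $|\mu|$, and $p_0\to0$ forces $t\to\infty$.

**The weights.** We have $\phi\ge\frac12$ on $|y|\ge t$. On $|y|\le t$,
$$\phi(y)e^{-y^2/2}\le e^{-t^2/2}e^{-(\alpha-1)(t^2-y^2)/2}.$$
These bounds give $p_0=\exp\{-t^2/2+O(\log t)\}$, so $t^2\sim2L$. In both regimes, $\tau^2/t^2\to\infty$.

The same bounds show that the density proportional to $\phi(y)e^{-y^2/2}$ puts vanishing mass on $|y|<(1-\varepsilon)t$, for each $\varepsilon>0$. This is where $\alpha>1$ matters. By (6) and Jensen's inequality, there is $\bar t\sim t$ such that
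$$p(\mu)/p_0\ge e^{-\mu^2/2}\cosh(\bar t\mu)\quad\text{for all }\mu.\tag{16}$$

**The radius.** Put $K=\sum_ip(\theta_i^\star)$, so that $K\ge sL\to\infty$. Write $\phi_i=\phi(Y_i)$. A draw from $\Delta$ satisfies
$$\theta_i-\hat\theta_i=\tau I_iG_i+(I_i-\phi_i)Y_i,$$
where, given $Y$, the $I_i\sim\text{Bernoulli}(\phi_i)$ and $G_i\sim\mathsf N(0,1)$ are independent.

Under the joint law of the data and the draw, $\sum_iI_iG_i^2$ has mean $K$ and variance at most $3K$. Since $y^2\{1-\phi(y)\}\lesssim t^2$,
$$\mathsf E\sum_i(I_i-\phi_i)^2Y_i^2\lesssim t^2K=o(\tau^2K).$$
Thus, uniformly over $\theta^\star\in\mathbb R^n$,
$$\hat r_\zeta^2=\{1+o_P(1)\}\tau^2K.\tag{17}$$
On $\Theta_s$ we have $K\le sL+s$, which proves the size claim.

**Coverage.** By convexity,
$$(\hat\theta_i-\theta_i^\star)^2\le\phi_iZ_i^2+(1-\phi_i)\theta_i^{\star2}.$$
Splitting at $|Z_i|=2t$ and using $p(\theta_i^\star)\ge p_0$ gives $\mathsf E\phi_iZ_i^2\le5t^2p(\theta_i^\star)$ for large $n$. For $|\mu|>2t$, splitting at $|Z|=|\mu|/4$ gives
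$$\mu^2\{1-p(\mu)\}\le3\mu^2e^{-\mu^2/32}\lesssim1\lesssim p(\mu).$$
By Markov's inequality, uniformly in $\theta^\star$,
$$\|\hat\theta-\theta^\star\|^2\le F+o_P(\tau^2K),\qquad F=\sum_i(\theta_i^{\star2}\wedge4t^2).$$

Put $F'=(\rho_n/n)\sum_ip(\theta_i^\star)/p_0$, so that $\tau^2K=(1+\eta)F'$. By (17), it suffices to prove that $F\le(1+\eta/2)F'$ on $\Theta_m$ for large $n$.

In (a), $\rho_n/n\sim\kappa/t^2$. For $|\mu|\le t^{-1/2}$, (16) and the definition of $\kappa$ give
$$(\rho_n/n)\,p(\mu)/p_0\ge\{1-o(1)\}\mu^2.$$
For larger $|\mu|$, monotonicity and (16) give $p(\mu)/p_0\ge\frac14e^{\sqrt t/2}\gg t^4$. Summing over coordinates yields $F\le\{1+o(1)\}F'$.

In (b), fix $c>1$ with $c^2\le1+\eta/4$ and $\chi(c)>0$. Coordinates with $|\theta_i^\star|\le c\mu_n$ contribute at most $c^2m\mu_n^2\le c^2F'$ to $F$. For every other coordinate, monotonicity, (13) and (16) give
$$(\rho_n/n)\,p(\theta_i^\star)/p_0\ge n^{\chi(c)+o(1)}\gg t^2.$$
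Those coordinates therefore contribute $o(F')$ in total. ∎
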